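# Feasible Sets of a Causal Effect under Gaussian-Free Latent Confounders: A Single Point or Any Analytic Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear structural causal model (SCM) without auxiliary variables, one may hope to identify the causal effect from a contrast between noises: the treatment noise is Gaussian, and no latent confounder has a Gaussian summand. We ask which subsets of the real line can then be the feasible solution set of the effect. We answer this for every number $n$ of independent confounders and every tail bound $\exp(-\lambda|x|^p)$ on the treatment. The critical number of confounders is $2$ for $p<1$, is $4$ for $1\le p\le 3/2$, and is infinite for $p>3/2$. Below it, the effect is always identifiable. From it onward, the feasible sets are exactly the nonempty analytic (Suslin) sets that omit at least $n$ points. This corrects a recent identifiability theorem. It also shows that no Borel criterion can decide whether a zero effect is compatible with the observed distribution.

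## 1. Introduction

When only a treatment $T$ and an outcome $O$ are observed, causation can be separated from confounding only through their joint distribution. Li et al. (2026) study this problem for linear SCMs with independent latent confounders, and they count the feasible values of the effect under four conditions on the noises. Their Condition 2 says that the treatment noise is Gaussian and that each confounder is *Gaussian-free*, meaning that it has no independent Gaussian summand. Their Theorem 2 asserts that the effect is then identifiable.

This condition rules out the familiar ambiguity, in which Gaussian noise is moved between the treatment and a confounder. However, it constrains the confounders only one at a time. Several confounders might change shape together, with each remaining Gaussian-free while its variance changes. This raises our question: **which sets can be the feasible solution set under this condition?**

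Say that $X$ has *$p$-tails* if $\mathbb E\exp(\lambda|X|^p)<\infty$ for some $\lambda>0$. Suppose there are $n$ confounders and $T$ has $p$-tails. We prove the following.

1. If $n=1$, or if $n\le3$ and $p\ge1$, or if $p>3/2$, then the feasible set is a single point.
2. The feasible set is always a nonempty analytic set that omits at least $n$ points.
3. If $n\ge4$, every such set occurs with $p=3/2$.
4. If $n\ge2$, every such set occurs with any prescribed $p<1$.

| | $n=1$ | $n=2,3$ | $n\ge4$ |
|---|---|---|---|
| $0\le p<1$ | one point | any set in item 2 | any set in item 2 |
| $1\le p\le 3/2$ | one point | one point | any set in item 2 |
| $3/2<p\le2$ | one point | one point | one point |

The table is exhaustive, since Gaussian treatment noise excludes $p>2$. The feasible set can therefore be $\{-1,1\}$, the primes, the irrationals, or a set that is not Borel. In particular, Theorem 2 of Li et al. holds as stated for one confounder and fails for every $n\ge2$.

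The main technical step is to construct laws whose least possible variance, along a deformation invisible in $(T,O)$, is an arbitrarily prescribed semicontinuous function.

## 2. Preliminary

### 2.1. Statistical Foundations

Throughout, $C$ and $c$ are positive constants that may change from line to line. We write $\gamma_v$ for the $\mathcal N(0,v)$ density and $\hat q(t)=\int e^{\mathrm ity}q(y)\,dy$.

**§ Cumulant.** Let $\mathrm{cum}_r(X)$ be the $r$-th cumulant of $X$. We use two standard facts.

1. A variable with all moments finite and only finitely many nonzero cumulants is Gaussian or constant (Marcinkiewicz, 1939).
2. The $r$-th powers of any $r+1$ pairwise non-proportional linear forms in two variables are a basis of the forms of degree $r$ (Vandermonde).

**§ Characteristic Function.** Let $\phi_X(t)=\mathbb Ee^{\mathrm itX}$ and $M_X(s)=\mathbb Ee^{sX}$. If $X$ has $1$-tails, then $M_X$ is analytic in a vertical strip. If $\phi_X$ extends to an entire function, then $M_X(s)=\phi_X(-\mathrm is)$ for all complex $s$, and the *ridge inequality* $|M_X(s)|\le M_X(\operatorname{Re}s)$ holds (Lukacs, 1970, Ch. 7).

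**Definition 1.** $X$ is *Gaussian-free* if there is no $v>0$ for which $\phi_X(t)e^{vt^2/2}$ is a characteristic function. Li et al. call this "not Gaussian-separable".

**§ Analytic Set.** A nonempty subset of $\mathbb R$ is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$, or equivalently of a Borel subset of a Polish space. Borel sets are analytic, intersections of two analytic sets are analytic, and some analytic sets are not Borel (Kechris, 1995, §14).

### 2.2. Problem Setting

The SCM is $T=\sum_kL_k+\epsilon_T$ and $O=\alpha T+\sum_k\beta_kL_k+\epsilon_O$, and the causal effect is $\alpha$. With $\epsilon_k=L_k$, $\epsilon_0=\epsilon_O$ and *slopes* $\zeta_k=\alpha+\beta_k$, it reads

$$T=\sum_{k=1}^n\epsilon_k+\epsilon_T,\qquad O=\sum_{k=1}^n\zeta_k\epsilon_k+\alpha\epsilon_T+\epsilon_0 .$$

The noises are independent, centered and non-constant. We call the SCM *admissible* if it satisfies the following, which are Assumptions 1–2 and Condition 2 of Li et al.

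**Assumption 1.** The numbers $\alpha,\zeta_1,\dots,\zeta_n$ are distinct.

**Assumption 2.** Every noise has finite moments of all orders.

**Assumption 3.** $\epsilon_T$ is Gaussian, and $\epsilon_1,\dots,\epsilon_n$ are Gaussian-free.

Put $\ell_0=t_2$, $\ell_k=t_1+\zeta_kt_2$ and $v_T=\mathrm{var}(\epsilon_T)$. Then

$$\phi_{(T,O)}(t_1,t_2)=e^{-v_T(t_1+\alpha t_2)^2/2}\prod_{k=0}^n\phi_{\epsilon_k}(\ell_k).\tag{1}$$

**Definition 2.** A *competitor* of an admissible SCM $\mathcal M$ is an admissible SCM $\tilde{\mathcal M}$ with the same law of $(T,O)$. The *feasible set* $\mathbb S(\mathcal M)$ consists of the effects $\tilde\alpha$ of all competitors.

> **Remark.** This is the comparison made in Theorem 2 of Li et al. We do not restrict the tails of a competitor or its number of confounders.

## 3. Identifiability

### 3.1. Theoretical Results

We start with two lemmas of a classical type. All lemmas are proved in App. A.

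**Lemma 1.** *A competitor has the same $n$ and, after relabeling, the same slopes. The differences $\Delta_{k,r}=\mathrm{cum}_r(\tilde\epsilon_k)-\mathrm{cum}_r(\epsilon_k)$ satisfy*

$$\sum_{k=0}^n\Delta_{k,r}\,\ell_k^r=0\qquad(r\ge3),\tag{2}$$

*and they vanish for $r\ge\max(n,3)$.*

**Lemma 2.** *Let $X,\tilde X$ be centered with all moments finite, and let $X$ have $1$-tails. Suppose that $P(s)=\sum_r(\mathrm{cum}_r\tilde X-\mathrm{cum}_rX)s^r/r!$ is a polynomial. Then $\phi_{\tilde X}(t)=\phi_X(t)e^{P(\mathrm it)}$ for all real $t$. Moreover:*

*(a) if $\deg P\le2$ and both variables are Gaussian-free, then $P=0$;*

*(b) if $\mathbb E\exp(\lambda|X|^{3/2})<\infty$ for every $\lambda$, then $\deg P\le2$.*

#### § Few Confounders or Light Tails: Identifiable

**Theorem 1.** *An admissible SCM has $\mathbb S=\{\alpha\}$ in each of the following cases:*

*(i) $n=1$;*

*(ii) $n\le3$ and $T$ has $1$-tails;*

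*(iii) $\mathbb E\exp(\lambda|T|^{3/2})<\infty$ for every $\lambda$.*

*Proof.* It suffices to show that every competitor has $\tilde\epsilon_k\overset d=\epsilon_k$ for $k\ge1$. Then $\mathrm{var}(T)$ determines $v_T$, and $\mathrm{cov}(T,O)$ determines $\alpha v_T$.

In case (i), setting $t_2=0$ in (1) gives $\phi_{\tilde\epsilon_1}(t)=\phi_{\epsilon_1}(t)e^{(\tilde v_T-v_T)t^2/2}$. Both noises are Gaussian-free, so $\tilde v_T=v_T$ and the laws agree.

In the other two cases, each confounder inherits the tail condition from $T$ by Jensen's inequality. By Lemma 1, we may apply Lemma 2 to $(\epsilon_k,\tilde\epsilon_k)$. We have $\deg P\le2$, by Lemma 1 in case (ii) and by Lemma 2(b) in case (iii). Lemma 2(a) completes the proof. $\square$

> **Remark.** A short example shows that (ii) needs its tail condition. Let $f$ be a Schwartz density that has a zero and whose transform $\hat f$ is supported in $[-1,1]$. A normalized square of a suitable odd band-limited function will do. Take $\zeta_1=0$ and $\zeta_2=1$. Give $\epsilon_1$ the density $f$, give $\epsilon_0$ the density $f*\gamma_{v_0}$, and give $\epsilon_2$ the mass $(f*\gamma_w)(m)$ at each integer $m$. Both confounders are Gaussian-free, since neither has a positive continuous density.
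>
> By Poisson summation, $\phi_{\epsilon_2}(t)=\hat f(t)e^{-wt^2/2}$ on $[-2,2]$, and no other values affect (1). Since
> $$(t_1+t_2)^2+(t_1+3t_2)^2=2t_2^2+2(t_1+2t_2)^2,$$
> the choices $(w,v_0,v_T,\alpha)=(1,0,1,3)$ and $(0,2,2,2)$ give the same law.

#### § Constraints on Every Feasible Set

**Theorem 2.** *For an admissible SCM with $n$ confounders, $\mathbb S$ is nonempty and analytic, and it omits at least $n$ points.*

*Proof.* The set contains $\alpha$. By Lemma 1 and Assumption 1, it omits $\zeta_1,\dots,\zeta_n$.

By Lemma 1, a competitor is a point of $\mathbb R\times\mathcal P(\mathbb R)^{n+2}$, where $\mathcal P(\mathbb R)$ is the Polish space of laws. The laws having a factor $\mathcal N(0,1/m)$ form a closed set, by Lévy's continuity theorem. So being Gaussian-free is a Borel condition. The other requirements for admissibility are also Borel, and equality of the observed laws is a closed condition. Hence $\mathbb S$ is the projection of a Borel set. $\square$

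#### § A Common Design for the Converse

Fix a nonempty analytic set $S$ and distinct numbers $\zeta_1,\dots,\zeta_n\notin S$. Replacing $O$ by $(O-\zeta_1T)/(\zeta_2-\zeta_1)$ preserves admissibility and applies one invertible affine map to all slopes and effects. We may therefore assume $\zeta_1=0$ and $\zeta_2=1$.

**Lemma 3.** *Let $S\subseteq\mathbb R\setminus\{0\}$ be nonempty and analytic. There are an upper semicontinuous $h:\mathbb R\to[0,1]$ and a continuous $b:\mathbb R\to[-1,1]$, both zero outside $(1/4,3/4)$, such that $b^2\le h$ wherever $h>0$, and*

$$S=\{b(\theta)/h(\theta):h(\theta)>0\}.$$

Define lower semicontinuous functions with values in $[1,4]$ by

$$g_1=3+b-h,\qquad g_2=3-b,\qquad g_3=g_4=3.$$

For $m\in\{2,4\}$, let $G=3\sum_{k=0}^m\ell_k^2$. Given $\theta$, consider the following identity in $(t_1,t_2)$, with unknowns $v_T>0$, $\alpha$ and $v_0$:

$$\sum_{k=1}^mg_k(\theta)\ell_k^2+v_0\ell_0^2+v_T(t_1+\alpha t_2)^2=G.\tag{3}$$

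Comparing coefficients shows that (3) holds if and only if $h(\theta)>0$ and

$$v_T=h(\theta),\qquad\alpha=\frac{b(\theta)}{h(\theta)},\qquad v_0=3+b(\theta)-\frac{b(\theta)^2}{h(\theta)}.\tag{4}$$

In that case $v_0\ge1$.

> **Intuition.** We will deform several noises by a parameter $\theta$ that cancels in (1). The deformed law of $\epsilon_k$ is nonnegative only after Gaussian smoothing of variance at least $g_k(\theta)$. Gaussian-freeness forbids any further smoothing. Equation (3) then assigns the remaining Gaussian noise to $\epsilon_T$ and $\epsilon_0$, and this fixes the effect.

#### § Four Confounders: Every Set Occurs

Here $\theta$ changes the third cumulants and leaves all higher cumulants alone.

**Lemma 4.** *There is an even entire function $W$ such that $W(s)e^{\theta s^3}$ is the moment generating function of a probability law for every $\theta\in[-1,1]$. For some $A\ge1$, it satisfies $W(s)\le Ce^{A|s|^3}$ for real $s$.*

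**Lemma 5.** *Let $J$ be a compact interval, let $d\ne0$, and let $g:J\to[1,4]$ be lower semicontinuous. There is a function $Q$ such that, for $\theta\in J$ and $v\in\mathbb R$,*

$$Q(t)\exp\!\big(d\theta(\mathrm it)^3-vt^2/2\big)$$

*is a characteristic function if and only if $v\ge g(\theta)$. These laws are centered and have densities and $3/2$-tails.*

Such a law is Gaussian-free exactly when $v=g(\theta)$.

**Theorem 3.** *Let $n\ge4$. Every nonempty analytic set that omits at least $n$ points is the feasible set of an admissible SCM with $n$ confounders in which all variables have $3/2$-tails.*

*Proof.* Take $m=4$. By the Vandermonde fact, there is a unique relation $\sum_{k=0}^4d_k\ell_k^3=0$ with $d_0=1$, and every $d_k$ is nonzero. Put $Q_0(t)=W(\mathrm it)$. For $1\le k\le4$, obtain $Q_k$ from Lemma 5 with $J=[-A,A]$, $d=d_k$ and $g=g_k$.

*Part 1: every point of $S$ is feasible.* For $h(\theta)>0$, define $\mathcal M_\theta$ as follows. Take $v_T,\alpha,v_0$ from (4), put $v_k=g_k(\theta)$ for $1\le k\le4$, and let

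$$\phi_{\epsilon_k}(t)=Q_k(t)\exp\!\big(d_k\theta(\mathrm it)^3-v_kt^2/2\big),\qquad 0\le k\le4.\tag{5}$$

Let any remaining confounders be uniform on $[-1,1]$. This SCM is admissible and has the required tails. The cubic terms cancel in (1), so (3) gives

$$\phi_{(T,O)}=e^{-G/2}\prod_{k=0}^mQ_k(\ell_k)\prod_{k>m}\frac{\sin\ell_k}{\ell_k}.\tag{6}$$

This does not depend on $\theta$. Hence $S\subseteq\mathbb S$.

*Part 2: no other point is feasible.* Let $\tilde{\mathcal M}$ be a competitor of some $\mathcal M_{\theta^*}$. By Lemmas 1 and 2, its confounders with $k>4$ are again uniform. So (2) involves only $k\le4$. It gives $\Delta_{k,r}=0$ for $r\ge4$, and $\Delta_{k,3}=6(\theta-\theta^*)d_k$ for a single real $\theta$. By Lemma 2, the noises $\tilde\epsilon_0,\dots,\tilde\epsilon_4$ have the form (5) for some real $v_0,\dots,v_4$.

Since $\tilde\epsilon_0$ is centered, $W(s)e^{\theta s^3+v_0s^2/2}\ge1$ for all real $s$. This forces $\theta\in J$. Lemma 5 and Gaussian-freeness now give $v_k=g_k(\theta)$ for $1\le k\le4$. Comparing (1) with (6) near the origin yields (3) for the competitor. By (4), $\tilde\alpha\in S$. $\square$

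> **Remark.** The threshold is sharp even at the exponent $3/2$. If $\mathbb E\exp(\lambda|T|^{3/2})$ is finite for *every* $\lambda$, the effect is identifiable. Finiteness for *some* $\lambda$ allows every set in Theorem 2.

#### § Two Confounders: Every Set Occurs

With two confounders, (2) fixes every cumulant beyond the second. We therefore use a deformation that changes no moment at all. Let

$$U_l=2\pi l+\left(-\tfrac{2\pi}3,\tfrac{2\pi}3\right),\qquad U=\bigcup_{l\in\mathbb Z}U_l,$$

and let $\nu(t)$ be an integer nearest to $t/2\pi$.

**Lemma 6.** *Let $0<p<1$, and let $g:\mathbb R/\mathbb Z\to[1,4]$ be lower semicontinuous. There is a continuous $Q$, with $\{Q\ne0\}$ a dense subset of $U$, such that for all $\theta$ and $v\in\mathbb R$,*

$$Q(t)\exp\!\big(2\pi\mathrm i\theta\nu(t)-vt^2/2\big)$$

*is a characteristic function if and only if $v\ge g(\theta)$. These laws are centered and have densities and $p$-tails.*

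**Theorem 4.** *Let $n\ge2$ and $0<p<1$. Every nonempty analytic set that omits at least $n$ points is the feasible set of an admissible SCM with $n$ confounders in which all variables have $p$-tails.*

> **Intuition.** The intervals $U_l$ are narrow enough for $\nu$ to be additive, so the phases can cancel. They are also wide enough for the observed law to reveal that each characteristic function vanishes between them.

*Proof.* Take $m=2$ and $(d_0,d_1,d_2)=(1,1,-1)$. Regard $b$ and $h$ as functions on $\mathbb R/\mathbb Z$. Obtain $Q_0,Q_1,Q_2$ by applying Lemma 6 to $1$, $g_1(\theta)$ and $g_2(-\theta)$, respectively.

*Part 1: every point of $S$ is feasible.* Define $\mathcal M_\theta$ as before, with uniform confounders for $k>2$ and with (5) replaced by

$$\phi_{\epsilon_k}(t)=Q_k(t)\exp\!\big(2\pi\mathrm id_k\theta\nu(t)-v_kt^2/2\big),\qquad0\le k\le2.\tag{7}$$

If $t_1$, $t_2$ and $t_1+t_2$ lie in $U$, then the integer $\nu(t_1)+\nu(t_2)-\nu(t_1+t_2)$ has modulus less than $1$, so it is zero. The phases therefore cancel wherever (1) is nonzero. Hence (6) holds, and $S\subseteq\mathbb S$.

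*Part 2: no other point is feasible.* In a competitor, the confounders with $k>2$ are uniform by Lemmas 1 and 2. Their factors are nonzero on a dense set, so they can be cancelled by continuity. Write

$$G-\tilde v_T(t_1+\tilde\alpha t_2)^2=\sum_{k=0}^2v_k\ell_k^2,$$

and put $F_k(t)=\phi_{\tilde\epsilon_k}(t)e^{v_kt^2/2}$. Then, for all real $x$ and $y$,

$$F_1(x)F_0(y)F_2(x+y)=Q_1(x)Q_0(y)Q_2(x+y).\tag{8}$$

Let $r_k=F_k/Q_k$ on the open set $V_k=\{Q_k\neq0\}$. Near $0$ these ratios are smooth, with $r_k(0)=1$ and $r_k'(0)=0$. Taking logarithms in (8) and applying $\partial_x\partial_y$ gives $(\log r_2)''=0$. So $r_2=1$ near $0$. Setting $x=0$ or $y=0$ shows that all three ratios equal $1$ on some interval $(-\delta,\delta)$.

Consequently, $r_1(x)r_2(x')=1$ whenever $x\in V_1$, $x'\in V_2$ and $|x-x'|<\delta$. As $V_2$ is dense in $U$, the function $r_1$ takes equal values at any two points of $V_1$ less than $\delta/2$ apart. As $V_1$ is dense in $U$, it equals a constant $z_l\neq0$ on $V_1\cap U_l$. Then $r_2=1/z_l$ on $V_2\cap U_l$. Setting $x=0$ in (8) and using continuity, we get

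$$F_k=z_l^{d_k}Q_k\quad\text{on }U_l,\qquad k=0,1,2.$$

Evaluate (8) at a point near $(2\pi l,2\pi l')$ where its right side is nonzero. This gives $z_lz_{l'}=z_{l+l'}$. Hermitian symmetry gives $z_{-l}=\bar z_l$. Thus $z_l=e^{2\pi\mathrm i\theta l}$ for some $\theta$.

Now let $x\notin U$. Since $U$ fills two thirds of each period, the open set of $y$ with $y,x+y\in U$ is nonempty. It contains a point with $F_0(y)F_2(x+y)\ne0$, so (8) forces $F_1(x)=0$. In the same way, $F_0$ and $F_2$ vanish outside $U$.

The competitor therefore has the form (7). Gaussian-freeness gives $v_k=g_k(\theta)$ for $k=1,2$. So (3) holds, and $\tilde\alpha\in S$. $\square$

Theorems 1–4 establish the table in Section 1.

### 3.2. Discussion

Theorem 1(ii) covers every SCM simulated by Li et al., since these have at most two confounders, with uniform, exponential or Laplace laws, in the Condition 2 experiments. The gap in their general proof is the step after their Equation (9). That step infers equality of two bivariate Gaussian factors from Gaussian-freeness of the individual noises. Their Theorems 1, 3 and 4 do not use it.

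Beyond the threshold, one might still hope for a criterion that tells whether the observed law excludes a zero effect. No measurable criterion exists.

**Corollary 1.** *Let $n\ge4$ and $p\le3/2$, or let $n\ge2$ and $p<1$. Consider admissible SCMs with $n$ confounders in which $T$ has $p$-tails. There is no Borel set $\mathcal B$ of laws on $\mathbb R^2$ such that, for all these SCMs, $0\in\mathbb S$ if and only if the law of $(T,O)$ lies in $\mathcal B$.*

*Proof.* Choose an SCM whose feasible set $S$ is analytic and not Borel. Replacing $O$ by $O-aT$ gives the feasible set $S-a$, and the law of $(T,O-aT)$ is continuous in $a$. So $S$ would be a continuous preimage of $\mathcal B$, which is Borel. $\square$

In particular, no sequence of Borel tests of "$0\in\mathbb S$" is pointwise consistent. Otherwise, the laws under which its acceptance probability tends to $1$ would form such a set $\mathcal B$.

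## 4. Related Work

**§ Identification without auxiliary variables.** Non-Gaussian treatment noise leads to finitely many feasible effects (Hoyer et al., 2008; Li et al., 2026, Theorem 3). Li et al. also obtain infinitely many when the treatment noise is Gaussian and a confounder has a Gaussian summand. These ambiguities come from relabeling noises or reallocating Gaussian summands, and Assumption 3 excludes both.

**§ Independent component analysis.** Non-Gaussian mixing directions are unique, and the characteristic functions of the sources are locally determined up to exponentials of polynomials (Kagan et al., 1973, Ch. 10; Eriksson & Koivunen, 2004). Lemma 1 is the cumulant form of this theory, and Theorem 1(i)–(ii) are close consequences of it. Forré (2026, Theorem 6.12) proves uniqueness of Gaussian-free sources under unknown Gaussian noise when the mixing matrix has full column rank, which corresponds to $n=1$ here. Wang & Seigal (2024) characterize identifiable overcomplete mixing matrices with one Gaussian source, but their counterexamples add Gaussian summands to the other sources. None of these works determines which sets of solutions can occur.

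**§ Arithmetic of probability laws.** It is classical that a sum of Gaussian-free variables can have a Gaussian summand (see Linnik & Ostrovskii, 1977). Lemma 2(b) follows Marcinkiewicz's method based on the ridge inequality. Making a signed measure positive by convolution is an idea of Ruzsa and Székely, refined by Mattner (1999). Lemma 4 achieves this at the critical tail exponent. Periodic characteristic functions are a standard source of non-uniqueness (Feller, 1971, Ch. XV), and zeros are a known obstacle in Kotlarski's lemma (Evdokimov & White, 2012). Lemma 3 adapts an idea of Sierpiński (1927), who represented analytic sets as ranges of one-sidedly continuous functions. Our main contributions are Lemmas 4–7 and the resulting classification.

## 5. Conclusion

We determined all feasible sets of a causal effect under Gaussian treatment noise and independent Gaussian-free confounders, for every number of confounders and every tail exponent. In each class, either every effect is identifiable or every set allowed by Theorem 2 occurs. Our examples are specially constructed. They show what the assumptions guarantee, and they do not show how often identification fails in applications.

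## A. Proofs of Lemmas

### Proof of Lemma 1

For $r\ge3$, we have $\mathrm{cum}_r(t_1T+t_2O)=\sum_{k=0}^n\mathrm{cum}_r(\epsilon_k)\ell_k^r$, and likewise for the competitor. For large $r$, the $r$-th powers of all distinct forms occurring in either SCM are linearly independent. If a slope occurred in only one SCM, its confounder would have finitely many nonzero cumulants. It would then be Gaussian, contrary to Assumption 3.

So the slopes agree, and subtraction gives (2). The $n+1$ powers in (2) are independent when $r\ge n$. $\square$

### Proof of Lemma 2

Write $M=M_X$. The moments of $\tilde X$ are the derivatives at $0$ of the analytic function $Me^P$. Hence $\tilde X$ has $1$-tails, and $M_{\tilde X}=Me^P$ on a vertical strip. This proves the identity.

In (a), a nonzero $P$ would exhibit a Gaussian factor of one of the two laws.

In (b), Young's inequality gives $|\sigma x|\le\lambda|x|^{3/2}+\lambda^{-2}|\sigma|^3$. So $M$ is entire and $\log M(\sigma)=o(|\sigma|^3)$ on the real line. The ridge inequalities for $M$ and $Me^P$ give

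$$\log|M(s)|\le o(|s|^3)+\min\{0,\;P(\operatorname{Re}s)-\operatorname{Re}P(s)\}.$$

Suppose $d=\deg P\ge3$. The function $\cos^d\psi-\cos d\psi$ is positive at $\pi/d$ and negative at $2\pi/d$. So, whatever the sign of the leading coefficient, the minimum above is at most $-cR^d$ for $s=Re^{\mathrm i\psi}$, with $R$ large and $\psi$ in a fixed arc. The mean of $\log|M|$ over $|s|=R$ then tends to $-\infty$. By Jensen's formula it is at least $\log|M(0)|=0$, a contradiction. $\square$

### Proof of Lemma 3

*Step 1: an analytic set $B$ with a largest element is the range of an upper semicontinuous function on a Cantor set.*

Write $B=F(Z)$, where $Z=\mathbb N^{\mathbb N}$ carries a complete metric and $F$ is continuous. Call a nonempty closed subset of $Z$ *good* if $F$ attains a maximum on it. Every nonempty closed set is a countable union of arbitrarily small good sets. Indeed, first write it as a countable union of small nonempty closed sets $Y$. Then cover each $Y$ by countably many sets of the form $\{z\in Y:F(z)\le F(z_j)\}$ with $z_j\in Y$.

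We thus obtain good sets $Z_s$, indexed by finite sequences $s$ of nonnegative integers. They satisfy $Z_\emptyset=Z$, $Z_s=\bigcup_jZ_{(s,j)}$, and $\operatorname{diam}Z_s\le1/|s|$ for $s\ne\emptyset$.

A point $x\in\{0,1\}^{\mathbb N}$ codes a finite or infinite sequence, namely the lengths of the runs of zeros that precede its successive ones. Let $u(x)$ be the infimum of $\max F(Z_s)$ over the finite initial segments $s$ of this sequence. Each set $\{u<t\}$ is a union of cylinders, so $u$ is upper semicontinuous.

If the code is a finite sequence $s$, then $u(x)=\max F(Z_s)\in B$. If it is infinite, the sets $Z_s$ shrink to a point $z$, and $u(x)=F(z)$. Every $z$ arises in this way. So the range of $u$ is $B$.

*Step 2: assembling the pieces.*

Intersect $S$ with countably many closed intervals, each avoiding $0$ and having its endpoint nearest $0$ in $S$. This writes $S=\bigcup_{j\ge1}S_j$, where each $S_j$ is analytic, bounded and of one sign, and has a point of least modulus. Then $B_j=\{1/|x|:x\in S_j\}$ is analytic, has a largest element, and has positive infimum.

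Let $u_j$ be upper semicontinuous with range $B_j$ on a Cantor set $\mathcal C_j\subset\frac14+(2^{-j-1},2^{-j})$. Choose $\eta_j>0$ with

$$\eta_j\le\inf B_j,\qquad\eta_j\max(1,\max B_j)\le1/j.$$

On $\mathcal C_j$, put $h=\eta_ju_j$ and $b=\pm\eta_j$, with the sign of $S_j$. Put $h=0$ elsewhere. Both functions tend to $0$ at $1/4$, the only point where the sets $\mathcal C_j$ accumulate. So $h$ is upper semicontinuous, and Tietze's theorem extends $b$ as required. On $\mathcal C_j$ we have $b^2\le h$, and $b/h$ has range $S_j$. $\square$

### Proof of Lemma 4

Write $s=\sigma+\mathrm i\tau$ and $\delta=\tan(\pi/16)$.

*Step 1: two entire functions.* Let $E(s)=\sum_{l\ge0}s^{2l}/\Gamma(1+2l/3)$. This is the Mittag-Leffler function $E_{2/3}(s^2)$. It is even and positive on $\mathbb R$. Its standard asymptotics (Gorenflo et al., 2014, Ch. 3) give

$$E(s)=\tfrac32e^{s^3}+O(1)\quad(|\tau|\le\sigma),\qquad E(s)=O(1)\quad(|\tau|\ge|\sigma|).$$

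Let $\Psi(z)$ be $\mathrm{Ai}(z)^2\mathrm{Ai}(-z)^2$, normalized to have integral $1$ over $\mathbb R$. We use the following Airy bounds (DLMF, §9.7). Everywhere, $|\mathrm{Ai}(z)|\le Ce^{|z|^{3/2}}$. For $|\arg z|\le\pi/8$,

$$|\mathrm{Ai}(z)|\le Ce^{-\frac23\operatorname{Re}z^{3/2}},\qquad|\mathrm{Ai}(-z)|\le Ce^{\frac23|\operatorname{Im}z^{3/2}|}.$$

Since $3\pi/16<\pi/4$, it follows that $|\Psi(\pm z)|\le Ce^{-c|z|^{3/2}}$ in this sector.

Put $H(s)=\frac12+\int_0^{s^2}\Psi$. This function is even and entire, with values in $[\frac12,1]$ on $\mathbb R$. By Cauchy's theorem, $H(s)\to1$ uniformly as $s\to\infty$ with $|\tau|\le\delta|\sigma|$. Likewise, $|H(s)|\le Ce^{-c|s|^3}$ for $|\sigma|\le\delta|\tau|$. Also $|H(s)|\le Ce^{C|s|^3}$ everywhere. Hence there are $A_1,A_2>0$ with

$$|H(s)|\le C\exp(A_1|\sigma|^3-A_2|\tau|^3)\quad\text{for all }s.$$

Choose $\eta$ with $A_1\eta^3=\delta^2$. Put $B=A_2\eta^3/2$ and $\theta_*=\min(\frac12,\delta B/3)$. For $|\theta|\le\theta_*$, define

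$$N_\theta(s)=E(s)H(\eta s)e^{\theta s^3}.$$

Suppose $\sigma\ge0$ and $|\tau|\ge\delta\sigma$. Since $\operatorname{Re}s^3=\sigma^3-3\sigma\tau^2$, we have $|E(s)|\le Ce^{(1-3\delta^2)\sigma^3}$ and $\operatorname{Re}\theta s^3\le\theta\sigma^3+B|\tau|^3$. Therefore

$$|N_\theta(s)|\le C\exp\!\big((1+\theta-2\delta^2)\sigma^3-B|\tau|^3\big).\tag{9}$$

As $N_\theta(-s)=N_{-\theta}(s)$, the function $N_\theta$ decays rapidly in every vertical strip. So

$$f_\theta(x)=\frac1{2\pi}\int_{\mathbb R}N_\theta(s)e^{-sx}\,d\tau$$

does not depend on $\sigma$. It is real and jointly continuous. It is $O(e^{-\lambda|x|})$ for each $\lambda$, uniformly in $\theta$, and $\int e^{sx}f_\theta(x)\,dx=N_\theta(s)$.

*Step 2: positivity in the tails.* For $x>0$, choose $\sigma>0$ with $3(1+\theta)\sigma^2=x$. Then

$$(1+\theta)s^3-sx=-(1+\theta)(2\sigma^3+3\sigma\tau^2+\mathrm i\tau^3).$$

Multiply the integral defining $2\pi f_\theta(x)$ by $\sqrt\sigma\,e^{2(1+\theta)\sigma^3}$. By (9), the range $|\tau|\ge\delta\sigma$ contributes $O(\sqrt\sigma\,e^{-2\delta^2\sigma^3})$.

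On the remaining range, $N_\theta(s)=(\frac32+o(1))e^{(1+\theta)s^3}$ uniformly. Substitute $\tau=y/\sqrt\sigma$ and apply dominated convergence. As $x\to\infty$, this part tends to $\frac32\int e^{-3(1+\theta)y^2}dy>0$, uniformly in $\theta$. Since $f_\theta(-x)=f_{-\theta}(x)$, there is an $x_0$ with $f_\theta(x)>0$ for all $|x|\ge x_0$ and $|\theta|\le\theta_*$.

*Step 3: positivity everywhere.* For $V\ge1$ and $z=x/V$,

$$(f_\theta*\gamma_V)(x)=\gamma_V(x)\int f_\theta(y)e^{zy-y^2/(2V)}dy.$$

The integral is at least $ce^{|z|(x_0+1)}-Ce^{|z|x_0}$, with constants independent of $\theta$ and $V$. It is therefore positive for $|z|\ge z_0$, for some fixed $z_0$. For $|z|\le z_0$, it converges uniformly to $N_\theta(z)>0$ as $V\to\infty$. So a single $V$ makes every $f_\theta*\gamma_V$ positive.

Finally, let $\rho=\theta_*^{-1/3}$ and $W(s)=N_0(\rho s)e^{V\rho^2s^2/2}/N_0(0)$. This function has the stated properties. $\square$

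### A lemma on prescribed positivity

Lemmas 5 and 6 come from one construction. Let $\Theta$ be a compact metric space, let $g:\Theta\to[1,4]$ be lower semicontinuous, and let $0<p\le3/2$. For $\theta\in\Theta$ and $v\in[\frac12,4]$, let $K_{\theta,v}q(x)=\int q\,d\kappa_{\theta,v,x}$, where each $\kappa_{\theta,v,x}$ is a positive measure on $\mathbb R$. Assume the following.

- **(K1)** There are $a,D>0$ such that $\kappa_{\theta,v,x}\{y:|y-x|\ge r\}\le Ce^{-ar^{3/2}}$ for $r\ge0$, and $\kappa_{\theta,v,x}[x-D,x+D]\ge c$, uniformly in $\theta,v,x$.
- **(K2)** $K_{\theta,v}$ commutes with integer translations. For bounded continuous $q$, the function $K_{\theta,v}q(x)$ is continuous in $(\theta,v,x)$.
- **(K3)** The continuous functions $\chi_R$, $R\ge1$, tend to $1$ locally uniformly and satisfy $ce^{-a|y|^{3/2}/2}\le\chi_R\le1$ uniformly in $R$. The vector space $\mathcal U$ contains the constants and consists of continuous functions of at most exponential growth. Each $u\chi_R$ with $u\in\mathcal U$ is $O(e^{-a|y|^p/4})$.
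- **(K4)** Whenever $\frac12\le v'<g(\theta')$, there is a $u\in\mathcal U$ such that $u\ge1$ outside a bounded set, $K_{\theta,g(\theta)}u\ge0$ for all $\theta$, and $K_{\theta',v'}u$ is negative somewhere.

**Lemma 7.** *Under (K1)–(K4), there are integer translates $q_1,q_2,\dots$ of functions $u\chi_R$, $u\in\mathcal U$, and a $\lambda>0$ such that*

$$\sum_j\Big(\|q_j\|_\infty+\|q_j\|_1+\sup_{\theta,v}\int e^{\lambda|x|^p}|K_{\theta,v}q_j|\,dx\Big)<\infty.$$

*For every $\xi\in(0,1]$, the function $q=\xi\chi_1+\sum_jq_j$ has the following properties:*

*(a) $K_{\theta,g(\theta)}q>0$ for all $\theta$;*

*(b) $K_{\theta,v}q$ is negative somewhere whenever $v<g(\theta)$;*

*(c) $K_{\theta,v}q$ is continuous and integrable against $e^{\lambda|x|^p}$.*

*Proof. Step 1: truncation.* Take $u$ from (K4). By adding a small constant, we may assume $K_{\theta,g(\theta)}u\ge c$, while $K_{\theta',v'}u$ is still negative somewhere. Suppose $u\ge1$ outside $[-D',D']$. For $|x|>D+D'$, (K1) and (K3) give

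$$K_{\theta,v}(u\chi_R)(x)\ge ce^{-a(|x|+D)^{3/2}/2}-Ce^{-a(|x|-D')^{3/2}}.$$

This is positive outside a bounded interval that does not depend on $R,\theta,v$. For bounded $x$, (K1) gives $K_{\theta,v}(u\chi_R)\to K_{\theta,v}u$ uniformly in $\theta,v,x$. So for large $R$, the function $u\chi_R$ keeps both sign properties of $u$ under $K$.

By (K2), negativity at a fixed point persists near $(\theta',v')$. The set $\{(\theta,v):v<g(\theta)\}$ is Lindelöf. After rescaling, we obtain functions $u_j$ of the form $u\chi_R$, points $x_j$, and sets $\Omega_j$ covering it, such that

$$K_{\theta,g(\theta)}u_j\ge0\ \text{ for all }\theta,\qquad K_{\theta,v}u_j(x_j)<-1\ \text{ on }\Omega_j.$$

*Step 2: summation.* Split the defining integral according to whether $|y-x|\le|x|/2$. By (K1) and (K3),

$$|K_{\theta,v}u_j(x)|\le C_je^{-\mu|x|^p},\qquad\mu=a/12,$$

and the same form of bound holds for $\chi_1$. The rate $\mu$ does not depend on $j$. Enlarge $C_j$ so that $C_j\ge\|u_j\|_\infty+\|u_j\|_1$.

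Put $q_j=w_ju_j(\cdot-m_j)$ with $w_j=e^{-\mu m_j^p/2}$. Choose the positive integers $m_j$ successively, so large that for all $\theta,v$,

$$\Big(K_{\theta,v}\chi_1+\sum_{l<j}|K_{\theta,v}q_l|\Big)(x_j+m_j)\le\frac{w_j}3,\qquad C_j\sqrt{w_j}\le\frac{2^{-j}}3\min(1,w_1,\dots,w_{j-1}).$$

The first inequality can be met because its left side is $O(e^{-3\mu m_j^p/4})$ as $m_j\to\infty$.

For $(\theta,v)\in\Omega_j$, evaluate $K_{\theta,v}q$ at $x_j+m_j$. The $j$-th term is below $-w_j$. The earlier terms, including $\xi\chi_1$, contribute at most $w_j/3$, and so do the later terms. This proves (b). At $v=g(\theta)$, all terms are nonnegative and $K_{\theta,v}\chi_1>0$. This proves (a).

Finally, take $\lambda=\mu/8$. Since $|x+m_j|^p\le2|x|^p+2m_j^p$,

$$\int e^{\lambda|x|^p}|K_{\theta,v}q_j|\,dx\le C_j\sqrt{w_j}\int e^{-3\mu|x|^p/4}dx.$$

This gives the summability claim and, with (K2), property (c). $\square$

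In both applications below, increasing $v$ amounts to Gaussian convolution. So (a)–(c) and Fourier uniqueness settle every real $v$. After normalization, the transform is a characteristic function for $v\ge g(\theta)$, and it is not one for $\frac12\le v<g(\theta)$. It is not one for $v<\frac12$ either, since it would then be one at $v=\frac12$.

### Proof of Lemma 5

Choose $\rho>0$ with $\rho^3\ge|d|\max_J|\theta|$. By Lemma 4, for each $\theta\in J$ there is a variable $Y_\theta$ with moment generating function $W(\rho s)e^{d\theta s^3}$. It is centered, and its variance $V$ does not depend on $\theta$. With $Z$ an independent standard Gaussian, put

$$K_{\theta,v}q(x)=\mathbb E\,q(x-Y_\theta-\sqrt vZ).$$

Chernoff's bound gives (K1), and Lévy's continuity theorem gives (K2). For (K3), take $\chi_R=\min(1,Re^{-a|y|^{3/2}/2})$, and let $\mathcal U$ contain all continuous functions of at most exponential growth.

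For (K4), choose $v''\in(v',g(\theta'))$ and $\delta>0$ such that $g(\theta)>v''$ when $|\theta-\theta'|<\delta$. For $s>0$, put

$$u(y)=y^2-V-v''+\frac{v''-v'}2\cdot\frac{\cosh(sy+d\theta's^3)}{W(\rho s)e^{v's^2/2}}.$$

Since $W$ is even,

$$K_{\theta,v}u(x)=x^2+v-v''+\frac{v''-v'}2\,e^{(v-v')s^2/2}\cosh\!\big(sx+d(\theta'-\theta)s^3\big).$$

This is negative at $(\theta,v,x)=(\theta',v',0)$. At $v=g(\theta)$, it is positive if $|\theta-\theta'|<\delta$ or $|x|\ge2$. In the remaining case, it is at least

$$-4+c\exp(|d|\delta s^3-2s^2-2s),$$

which is positive for large $s$. So (K4) holds.

Take $q$ from Lemma 7. The Fourier transform of $K_{\theta,v}q$ is

$$\hat q(t)W(\mathrm i\rho t)\exp\!\big(d\theta(\mathrm it)^3-vt^2/2\big).$$

The mass $\hat q(0)$ is positive, and neither the mass nor the mean depends on $(\theta,v)$. Normalizing and centering gives $Q$. $\square$

### Proof of Lemma 6

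Put

$$K_{\theta,v}q(x)=\sum_{y\in\theta+\mathbb Z}q(y)\gamma_v(x-y).$$

Conditions (K1) and (K2) hold with $a=D=1$.

*The cutoffs.* Following Ingham (1934), let $\omega$ be the density of a sum of independent uniform variables on $[-a_j,a_j]$, where $a_j\propto1/(j\log^2(j+1))$ and $\sum_ja_j=\pi/3$. It is log-concave, so it is positive on $(-\pi/3,\pi/3)$. For large $|y|$, at least $c|y|/\log^2|y|$ factors of $\hat\omega(y)=\prod_j\sin(a_jy)/(a_jy)$ have modulus at most $\frac12$. Hence $\hat\omega(y)=O(e^{-|y|^{p'}})$ for every $p'<1$.

Let $\chi$ be $\hat\omega^2*e^{-|\cdot|}$, normalized so that $\chi(0)=1$. It has the same decay, and $\chi(y)\ge e^{-|y|}$. Its Fourier transform is proportional to $(\omega*\omega)(t)/(1+t^2)$, which is positive on $U_0$ and zero elsewhere. In particular, $\chi\le1$. So (K3) holds with $\chi_R(y)=\chi(y/R)$ and with $\mathcal U$ the space of polynomials.

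*Condition (K4).* Let $\beta_0$ be the minimum over $x$ of $K_{\theta',v'}[y^2]/K_{\theta',v'}[1]$. It is attained at some $x'$, because the ratio tends to infinity. The function $K_{\theta',v'}[y^2-\beta_0]$ is nonnegative and not identically zero. Fix $v''\in(v',g(\theta'))$. Convolution with $\gamma_{v''-v'}$ shows that $K_{\theta',v''}[y^2-\beta_0]>0$ everywhere.

Moreover, $K_{\theta,v''}[y^2-\beta]\to\infty$ as $|x|\to\infty$, uniformly in $\theta$ and in bounded $\beta$. So there are a $\beta>\beta_0$ and an open neighborhood $\mathcal N$ of $\theta'$ on which $K_{\theta,v''}[y^2-\beta]\ge0$ and $g>v''$. Put

$$u_*(y)=y^2-\beta+\Lambda\big(1-\cos2\pi(y-\theta')\big),$$

with $\Lambda>0$ so large that $u_*\ge0$ on $\theta+\mathbb Z$ for every $\theta\notin\mathcal N$. Then $K_{\theta,g(\theta)}u_*\ge0$ for all $\theta$. The last term vanishes on $\theta'+\mathbb Z$, so $K_{\theta',v'}u_*(x')<0$.

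Replace the cosine by its Taylor polynomial of degree $4l+2$, which lies below it on $\mathbb R$. This gives a polynomial $u\ge u_*$. By dominated convergence, $K_{\theta',v'}u(x')<0$ for large $l$. So (K4) holds.

*The transform.* Take $q$ from Lemma 7. Each of its summands is a Schwartz function whose transform vanishes outside $U_0$. Apply Poisson summation to each summand, and add the results using the $L^1$ bounds of Lemma 7. The transform of $K_{\theta,v}q$ is

$$e^{-vt^2/2}\sum_{l\in\mathbb Z}e^{2\pi\mathrm i\theta l}\,\hat q(t-2\pi l)=\hat q\big(t-2\pi\nu(t)\big)\,e^{2\pi\mathrm i\theta\nu(t)-vt^2/2}.$$

Since $\hat\chi>0$ on $U_0$, different values of $\xi$ give disjoint zero sets of $\hat q$ in $U_0$. Only countably many of these sets can contain an interval. Choose $\xi$ so that $\{\hat q\ne0\}$ is dense in $U_0$.

Since $\nu=0$ near the origin, the mass $\hat q(0)>0$ and the mean do not depend on $(\theta,v)$. Normalizing and centering gives $Q$. $\square$
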